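\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptionH}{Assumption H}
\newtheorem*{assumptionV}{Assumption V}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathsf}
\newcommand{\normal}{\mathcal N}
\newcommand{\cov}{\mathcal C}
\newcommand{\gain}{\mathcal K}
\newcommand{\bigO}{\mathcal O}
\newcommand{\EK}{\mathrm{EK}}
\newcommand{\yd}{y^\dagger}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Accuracy of the Ensemble Kalman Filter\\
by Comparison with a Linear Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

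\begin{document}
\maketitle

\begin{abstract}
The ensemble Kalman filter replaces Bayesian conditioning by an affine map,
a substitution which is exact for Gaussian measures. For models with linear
growth, Calvello, Monmarch\'e, Stuart and Vaes bounded the error of the mean
field algorithm by the distance of the true filter from Gaussianity. They
deduced that $N$ particles achieve an error of order $N^{-1/2}+\varepsilon$
when the model is within $\varepsilon$ of a linear one. Their analysis rests on
pointwise estimates for densities and on moments whose order grows with the
dimension. The present work gives short, self-contained proofs of these theorems
by comparing each filter with a linear Gaussian model. The key observation,
obtained from a single test function, is that a nearly Gaussian law of state
and observation forces the observation operator to be nearly affine. No
Lipschitz assumption is needed, and the finite particle estimate extends to
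nonlinear observation operators.
\end{abstract}

\section{Introduction}

\subsection{Literature Review, Contributions and Outline}

The aim of filtering is to track the conditional law of a hidden state as
observations accumulate. For linear Gaussian models this law is computed by the
Kalman filter~\cite{Kalman}. The ensemble Kalman filter~\cite{Evensen} uses the
same update for nonlinear models, with covariances estimated from interacting
particles; see~\cite{CRS} for a survey. Its large ensemble limit was identified
in~\cite{LMT,MCB}. Outside the linear Gaussian case that limit generally
differs from the true filter, and one would like to know by how much.

An answer for bounded vector fields was given in~\cite{CHSV}, in the form of a
stability theorem: the mean field error is controlled by the distance between
the true joint law of state and observation and its Gaussian projection.
The paper~\cite{CMSV} extends this theorem to vector fields with linear growth,
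and derives from it mean field and finite particle error estimates for
near-linear models. Both works are summarized in~\cite{Overview}, and we know of
no other proof of their results. More recent papers treat related questions.
In~\cite{JBHM} convergence to the mean field limit is quantified for Lipschitz
observation operators and general transport maps, while~\cite{HPS} concerns
large-time accuracy for linear models with non-Gaussian initial data.

Here we give simpler proofs of all three theorems of~\cite{CMSV}, under weaker
hypotheses.
\begin{enumerate}
\item Theorem~\ref{thm:stability} is the stability theorem
\cite[Theorem~2.1]{CMSV}. The observation operator need not be Lipschitz, or
even continuous, and the initial law needs only a second moment.
\item Theorem~\ref{thm:meanfield} is the mean field error estimate
\cite[Theorem~2.3]{CMSV}, again with no Lipschitz assumption.
\item Theorem~\ref{thm:particle} is the finite particle error estimate
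\cite[Theorem~2.4]{CMSV}. The dynamics need not be Lipschitz and the observation
operator need not be linear.
\end{enumerate}

The simplification has three sources. First, conditioning is handled
in~\cite{CHSV,CMSV} through an inverse inequality between the $L^\infty$ and
$L^1$ norms of a difference of Gaussian densities \cite[Lemma~A.2]{CMSV}. We
instead test the joint law against one sign function
(Lemma~\ref{lem:sign}). This yields a nearby linear Gaussian model with the
\emph{same} observation noise, so that Gaussians with different covariances
never have to be compared. Second, in~\cite{CMSV} the Kalman gain is perturbed
under a non-Gaussian law. That requires a weighted pointwise Lipschitz estimate
for its density \cite[Lemma~A.3]{CMSV}, which is where the Lipschitz hypothesis
and the high moments enter the stability theorem. We perturb the gain under the
Gaussian model, where the effect is an independent random translation. Third, we
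couple the particles directly to samples from the Kalman filter, and so bypass
the nonlinear mean field limit \cite[Lemma~D.1]{CMSV}. The lower bound on the
joint covariance and the Lipschitz continuity of the Gaussian projection
\cite[Lemmas~B.2 and~C.1]{CMSV} are not needed either.

Several ingredients are not new. From~\cite{CHSV,CMSV} we take the metric, the
operator notation, the recursion on the error, the elementary
Lemmas~\ref{lem:kernel} and~\ref{lem:moments}, and the separation of a change of
gain from a change of measure. Lemmas~\ref{lem:shift}, \ref{lem:gain}
and~\ref{lem:gaussian} are standard and have counterparts there. The treatment
of Bayes' formula is the usual well-posedness argument~\cite{Stuart}, and our
test function is a weighted form of the classical sign test for a shift in
location. Synchronous coupling, with an induction over all $L^p$ norms, comes
from~\cite{LMT,MCB}; the empirical norm in which we carry it out also appears
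in~\cite{JBHM}. All the lemmas are proved below. Beyond textbook facts, we quote
only the Marcinkiewicz--Zygmund inequality, and only for
Theorem~\ref{thm:particle}.

Subsections~\ref{ssec:notation} and~\ref{ssec:filter} fix notation and describe
the filtering problem. Section~\ref{sec:enkf} contains the algorithm and the
three theorems, and Section~\ref{sec:discussion} some closing comments. The
lemmas are collected in the two appendices.

\subsection{Notation}
\label{ssec:notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
and $\succcurlyeq$ for the usual order on symmetric matrices. All functions are
Borel measurable, and all probability measures have finite second moment. The
integral of $f$ against $\mu$ is $\mu[f]$, the pushforward is $f_\sharp\mu$, and
a measure shares its symbol with its density. The mean and covariance of $\mu$
are $\mathcal M(\mu)$ and $\cov(\mu)$, and
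$\op G\mu=\normal(\mathcal M(\mu),\cov(\mu))$ is its Gaussian projection. For a
law $\pi$ of $(u,y)\in\R^{d_u}\times\R^{d_y}$, superscripts select blocks, as in
$\mathcal M^y(\pi)$ and $\cov^{uy}(\pi)$.

\begin{definition}
On every Euclidean space let $g(x)=1+|x|^2$. The weighted total variation
distance between two probability measures, and the discrepancy under $\mu$
between two vector fields, are
\[
  d_g(\mu,\nu)=\sup_{|f|\le g}\bigl|\mu[f]-\nu[f]\bigr|,
  \qquad
  D_\mu(h,h_0)=\mu\bigl[g\min\{|h-h_0|,1\}\bigr].
\]
\end{definition}

\subsection{Filtering Distribution}
\label{ssec:filter}

States $u_j\in\R^{d_u}$ and observations $y_j\in\R^{d_y}$ obey, for $0\le j<J$,
\[
  u_{j+1}=\Psi(u_j)+\xi_j,\qquad y_{j+1}=h(u_{j+1})+\eta_{j+1},
\]
where $u_0\sim\mu_0$, $\xi_j\sim\normal(0,\Sigma)$ and
$\eta_{j+1}\sim\normal(0,\Gamma)$ are mutually independent. The two equations
define Markov kernels $\op P$ and $\op Q$, which act on Dirac masses by
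\[
  \op P\delta_u=\normal(\Psi(u),\Sigma),\qquad
  \op Q\delta_u=\delta_u\otimes\normal(h(u),\Gamma).
\]
Independence of the noise gives $\cov(\op P\mu)\succcurlyeq\Sigma$ and
$\cov^{yy}(\op Q\rho)\succcurlyeq\Gamma$ for all $\mu$ and $\rho$. Fix data
$\yd_1,\dots,\yd_J$, and let $\op B_j$ denote conditioning on $y=\yd_{j+1}$ by
Bayes' formula:
\[
  \op B_j\op Q\rho[f]=\frac{\rho[\ell_j f]}{\rho[\ell_j]},\qquad
  \ell_j(u)=\exp\Bigl(-\tfrac12
  \bigl|\Gamma^{-1/2}\bigl(\yd_{j+1}-h(u)\bigr)\bigr|^2\Bigr).
\]
The true filter, which is the law of $u_j$ given the first $j$ data, satisfies
\begin{equation}
\label{eq:true}
  \mu_{j+1}=\op B_j\op Q\op P\mu_j.
\end{equation}
When $(\Psi,h)$ is replaced by $(\Psi_0,h_0)$ we write $\op P_0$, $\op Q_0$ and
$\ell_j^0$. The linear Gaussian models used for comparison are the following.

\begin{definition}
A pair $(\rho_0,h_0)$ is an \emph{$R$-reference} if $\rho_0$ is a Gaussian
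measure on $\R^{d_u}$ with $\rho_0[g]\le R$ and $\cov(\rho_0)\succcurlyeq\Sigma$,
and $h_0(u)=Hu+w$ with $\|H\|,|w|\le R$. Given such a pair, we measure its
distance from $(\rho,h)$ by
\[
  \Delta(\rho)=d_g(\rho,\rho_0)+D_{\rho_0}(h,h_0).
\]
\end{definition}

\section{The Ensemble Kalman Filter}
\label{sec:enkf}

Subsection~\ref{ssec:algorithm} recalls the algorithm and states the
assumptions. The stability theorem is proved in
Subsection~\ref{ssec:stability}, where a reference has to be constructed at each
step. In Subsections~\ref{ssec:meanfield} and~\ref{ssec:particle} the model is
near-linear, and the Kalman filter supplies the reference.

\subsection{The Algorithm}
\label{ssec:algorithm}

For a joint law $\pi$ with invertible $\cov^{yy}(\pi)$, the Kalman gain is
$\gain(\pi)=\cov^{uy}(\pi)\cov^{yy}(\pi)^{-1}$. Let $\op T_j\pi$ be the
pushforward of $\pi$ under $(u,y)\mapsto u+\gain(\pi)(\yd_{j+1}-y)$. The mean
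field ensemble Kalman filter is
\begin{equation}
\label{eq:mf}
  \mu^{\EK}_{j+1}=\op T_j\op Q\op P\mu^{\EK}_j,\qquad \mu^{\EK}_0=\mu_0.
\end{equation}
For the finite particle filter take independent copies
$(u_0^{(i)},\xi^{(i)},\eta^{(i)})$, $1\le i\le N$, of the initial state and the
noise sequences, and set
\begin{equation}
\label{eq:particles}
  \widehat u^{(i)}_{j+1}=\Psi(u^{(i)}_j)+\xi^{(i)}_j,\qquad
  u^{(i)}_{j+1}=\widehat u^{(i)}_{j+1}
  +K^N_j\bigl(\yd_{j+1}-h(\widehat u^{(i)}_{j+1})-\eta^{(i)}_{j+1}\bigr).
\end{equation}
Here $K^N_j=\gain(\op Q\rho^N_j)$, where $\rho^N_j$ is the empirical measure of
the $\widehat u^{(i)}_{j+1}$. In terms of the empirical covariances of
$\widehat u$ and $h(\widehat u)$ this is the gain
$\cov^{uh}(\cov^{hh}+\Gamma)^{-1}$ used in~\cite{CMSV}. The output of the
algorithm is $\mu^{\EK,N}_j=\frac1N\sum_i\delta_{u^{(i)}_j}$.

\begin{assumptionH}
There is $\kappa>0$ such that
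\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $|\yd_j|\le\kappa$ for $1\le j\le J$;
\item $\Sigma$ and $\Gamma$ are positive definite;
\item $|\Psi(u)|\le\kappa(1+|u|)$ and $|h(u)|\le\kappa(1+|u|)$ for all $u$.
\end{enumerate}
\end{assumptionH}

\begin{assumptionV}
The law $\mu_0$ is Gaussian. There are $\varepsilon\in[0,1]$ and affine maps
$\Psi_0,h_0$ satisfying \textup{(H3)} such that
$|\Psi(u)-\Psi_0(u)|\le\varepsilon$ and $|h(u)-h_0(u)|\le\varepsilon$ for all $u$.
\end{assumptionV}

Under (H3) the matrix and the constant term of an affine map have norm at most
$\kappa$. The error estimates of~\cite{CMSV} impose (H3) only on $(\Psi_0,h_0)$,
but it then holds for $(\Psi,h)$ with $\kappa+1$ in place of~$\kappa$.

Throughout this section $C$ is a constant, changing from line to line, that
depends only on $\kappa,\Sigma,\Gamma,J$ and an upper bound for $\mu_0[g]$.
Dependence on $\Sigma$ and $\Gamma$ includes dependence on their sizes $d_u$
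and $d_y$.

\subsection{Stability Theorem: Mean Field Ensemble Kalman Filter}
\label{ssec:stability}

The first theorem says that the mean field filter is accurate as long as the
true joint law of state and observation stays nearly Gaussian.

\begin{theorem}[Stability]
\label{thm:stability}
Under Assumption~H, the filters \eqref{eq:true} and \eqref{eq:mf} satisfy
\[
  d_g(\mu^{\EK}_J,\mu_J)\le
  C\max_{0\le j<J}d_g(\op Q\op P\mu_j,\op G\op Q\op P\mu_j).
\]
\end{theorem}

We use three facts from the appendices.
\begin{enumerate}
\item\label{it:moments} The map $\op P$ is Lipschitz for $d_g$, and
$\op P\mu_j[g],\ \op P\mu^{\EK}_j[g]\le C$ for $j<J$. See
Lemmas~\ref{lem:kernel} and~\ref{lem:moments}.
\item\label{it:sign} If $\rho[g]\le C$ and $\cov(\rho)\succcurlyeq\Sigma$, then
there is a $C$-reference for which
$\Delta(\rho)\le C\,d_g(\op Q\rho,\op G\op Q\rho)$. See Lemma~\ref{lem:sign}.
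\item\label{it:compare} If $\rho[g]\le C$ and $(\rho_0,h_0)$ is any
$C$-reference, then both $\op B_j\op Q\rho$ and $\op T_j\op Q\rho$ lie within
$d_g$-distance $C\Delta(\rho)$ of $\op B_j\op Q_0\rho_0$. See
Lemma~\ref{lem:compare}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\alpha$ be the maximum in the statement, and let
$e_j=d_g(\mu^{\EK}_j,\mu_j)$. Fix $j<J$, and take the reference $(\rho_0,h_0)$
which Item~\ref{it:sign} provides for $\rho=\op P\mu_j$. Then, using
Item~\ref{it:moments},
\[
  \Delta(\op P\mu_j)\le C\alpha,\qquad
  \Delta(\op P\mu^{\EK}_j)\le\Delta(\op P\mu_j)+d_g(\op P\mu^{\EK}_j,\op P\mu_j)
  \le C(\alpha+e_j).
\]
Two applications of Item~\ref{it:compare} give
\[
  e_{j+1}\le d_g(\op T_j\op Q\op P\mu^{\EK}_j,\op B_j\op Q_0\rho_0)
  +d_g(\op B_j\op Q_0\rho_0,\op B_j\op Q\op P\mu_j)\le C(\alpha+e_j).
\]
Since $e_0=0$, we obtain $e_J\le C\alpha$ by induction.
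\end{proof}

\subsection{Error Estimate: Mean Field Ensemble Kalman Filter}
\label{ssec:meanfield}

Under Assumption~V, define the Kalman filter of the affine model by
$\mu^0_0=\mu_0$ and $\mu^0_{j+1}=\op B_j\op Q_0\op P_0\mu^0_j$. By
Lemmas~\ref{lem:moments} and~\ref{lem:gaussian}, each $\mu^0_j$ is Gaussian with
$\mu_j^0[g]\le C$, and $(\op P_0\mu^0_j,h_0)$ is a $C$-reference.

\begin{theorem}[Mean Field Error Estimate]
\label{thm:meanfield}
Under Assumptions~H and~V,
\[
  d_g(\mu^{\EK}_J,\mu_J)\le d_g(\mu^{\EK}_J,\mu^0_J)+d_g(\mu_J,\mu^0_J)
  \le C\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $(\lambda_j)$ be either $(\mu_j)$ or $(\mu^{\EK}_j)$. Apply
Lemma~\ref{lem:compare} with the reference $(\op P_0\mu^0_j,h_0)$, and then
Lemmas~\ref{lem:kernel} and~\ref{lem:shift}, to find
\[
  d_g(\lambda_{j+1},\mu^0_{j+1})
  \le C\bigl(d_g(\op P\lambda_j,\op P\mu^0_j)
   +d_g(\op P\mu^0_j,\op P_0\mu^0_j)+\varepsilon\bigr)
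  \le C\bigl(d_g(\lambda_j,\mu^0_j)+\varepsilon\bigr).
\]
Induction from $\lambda_0=\mu^0_0$ finishes the proof.
\end{proof}

\subsection{Error Estimate: Finite Particle Ensemble Kalman Filter}
\label{ssec:particle}

As in~\cite{CMSV}, the empirical measure is tested against functions
$\phi\colon\R^{d_u}\to\R$ such that, for some $L_\phi>0$,
\begin{equation}
\label{eq:phi}
  |\phi(u)-\phi(v)|\le L_\phi|u-v|(1+|u|+|v|)\qquad\text{for all }u,v.
\end{equation}

\begin{theorem}[Finite Particle Error Estimate]
\label{thm:particle}
Under Assumptions~H and~V, for all $N\ge1$ and all $\phi$
satisfying~\eqref{eq:phi},
\[
  \Bigl(\E\bigl|\mu^{\EK,N}_J[\phi]-\mu_J[\phi]\bigr|^2\Bigr)^{1/2}
  \le CL_\phi\Bigl(\frac1{\sqrt N}+\varepsilon\Bigr).
\]
\end{theorem}

The proof uses the following notation and facts.
\begin{enumerate}
\item For a random scalar, vector or matrix $X$ and a number $a>0$, write
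$X=\bigO(a)$ if $\|X\|_{L^p}\le C_pa$ for every $p\in[2,\infty)$. Here $C_p$
depends only on $p$ and the parameters allowed in $C$. By H\"older's inequality,
$\bigO(a)\bigO(b)=\bigO(ab)$. A Gaussian vector with second moment at most $C$
is $\bigO(1)$.

\item\label{it:mz} The Marcinkiewicz--Zygmund inequality~\cite{MZ} gives, for
$p\ge2$ and i.i.d.\ real $X^{(i)}\in L^p$,
\[
  \Bigl\|\frac1N\sum_{i=1}^NX^{(i)}-\E X^{(1)}\Bigr\|_{L^p}
  \le\frac{c_p}{\sqrt N}\|X^{(1)}\|_{L^p},
\]
with $c_p$ depending only on $p$. An average of i.i.d.\ $\bigO(1)$ variables
therefore differs from its mean by $\bigO(N^{-1/2})$.

\item For an ensemble $x=(x^{(i)})$ let $|x|_N^2=\frac1N\sum_i|x^{(i)}|^2$. If
the members are $\bigO(1)$ then so is $|x|_N$, by Jensen's inequality. The
empirical cross-covariance $\cov_N(x,z)$ is bilinear, and has norm at most
$|x|_N|z|_N$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
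\label{eq:empcov}
  \|\cov_N(x,x)-\cov_N(z,z)\|\le|x-z|_N\bigl(|x|_N+|z|_N\bigr).
\end{equation}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:particle}]
Put $\theta=N^{-1/2}+\varepsilon\le2$. Let $\pi^0_j=\op Q_0\op P_0\mu^0_j$ and
$K^0_j=\gain(\pi^0_j)$, so that $\|K^0_j\|\le C$ by Lemma~\ref{lem:gain}. With
the same noise as in~\eqref{eq:particles}, define $v^{(i)}_0=u^{(i)}_0$ and
\[
  \widehat v^{(i)}_{j+1}=\Psi_0(v^{(i)}_j)+\xi^{(i)}_j,\qquad
  s^{(i)}_j=\yd_{j+1}-h_0(\widehat v^{(i)}_{j+1})-\eta^{(i)}_{j+1},\qquad
  v^{(i)}_{j+1}=\widehat v^{(i)}_{j+1}+K^0_js^{(i)}_j.
\]
These vectors are Gaussian and i.i.d.\ in $i$. By Lemma~\ref{lem:gaussian} we
have $v^{(i)}_j\sim\mu^0_j$, so they are all $\bigO(1)$. We claim that
\begin{equation}
\label{eq:claim}
  |u_j-v_j|_N=\bigO(\theta),\qquad 0\le j\le J.
\end{equation}

This is trivial for $j=0$; suppose it holds for some $j<J$. Set
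$x^{(i)}=\bigl(\widehat u^{(i)}_{j+1},h(\widehat u^{(i)}_{j+1})\bigr)$ and
$z^{(i)}=\bigl(\widehat v^{(i)}_{j+1},h_0(\widehat v^{(i)}_{j+1})\bigr)$. From
\[
  |\Psi(u)-\Psi_0(v)|\le\varepsilon+\kappa|u-v|,\qquad
  |h(u)-h_0(v)|\le\varepsilon+\kappa|u-v|
\]
we get $|x-z|_N=\bigO(\theta)$. As $|z|_N=\bigO(1)$, also $|x|_N=\bigO(1)$. The
contributions of $\Gamma$ cancel in the difference
\[
  \cov(\op Q\rho^N_j)-\cov(\pi^0_j)
  =\bigl(\cov_N(x,x)-\cov_N(z,z)\bigr)+\bigl(\cov_N(z,z)-\Cov(z^{(1)})\bigr).
\]
The first bracket is $\bigO(\theta)$ by~\eqref{eq:empcov}. The second is
$\bigO(N^{-1/2})$, by Item~\ref{it:mz} applied to the coordinates of $z^{(i)}$
and their pairwise products. Lemma~\ref{lem:gain} now gives
$K^N_j-K^0_j=\bigO(\theta)$, and in particular $K^N_j=\bigO(1)$. Subtracting the
two updates,
\[
  u^{(i)}_{j+1}-v^{(i)}_{j+1}
  =\bigl(\widehat u^{(i)}_{j+1}-\widehat v^{(i)}_{j+1}\bigr)
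  -K^N_j\bigl(h(\widehat u^{(i)}_{j+1})-h_0(\widehat v^{(i)}_{j+1})\bigr)
  +(K^N_j-K^0_j)s^{(i)}_j.
\]
Thus
$|u_{j+1}-v_{j+1}|_N\le(1+\|K^N_j\|)|x-z|_N+\|K^N_j-K^0_j\|\,|s_j|_N
=\bigO(\theta)$, which proves~\eqref{eq:claim}.

We may assume that $L_\phi=1$ and $\phi(0)=0$, so that $|\phi|\le2g$.
By~\eqref{eq:phi} and the Cauchy--Schwarz inequality,
\begin{align*}
  \bigl|\mu^{\EK,N}_J[\phi]-\mu_J[\phi]\bigr|
  &\le|u_J-v_J|_N\bigl(1+|u_J|_N+|v_J|_N\bigr)\\
  &\qquad+\Bigl|\frac1N\sum_{i=1}^N\phi(v^{(i)}_J)-\mu^0_J[\phi]\Bigr|
  +2d_g(\mu^0_J,\mu_J).
\end{align*}
The three terms are $\bigO(\theta)$ by~\eqref{eq:claim}, Item~\ref{it:mz} and
Theorem~\ref{thm:meanfield}, respectively.
\end{proof}

\section{Discussion and Future Directions}
\label{sec:discussion}

We have recovered the three theorems of~\cite{CMSV} by comparison with a linear
Gaussian model. Whatever smoothness the argument needs is supplied by that model
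and by the noise, which explains why none is required of $\Psi$ or $h$. Two
intermediate results of~\cite{CMSV}, Proposition~2.2 and Lemma~D.1, have
independent interest; they are avoided here rather than reproved. The following
questions are left open by our argument.
\begin{enumerate}
\item As in~\cite{CMSV}, the constants grow rapidly with $J$. It would be
interesting to combine the comparison with the contraction found in~\cite{HPS}
for detectable linear models, with a view to bounds uniform in time.
\item The constants also deteriorate with the dimension and as the noise
vanishes, for instance through the lower bound on $\rho[\ell_j]$. The estimates
therefore do not explain the practical success of small ensembles in high
dimension.
\end{enumerate}

\appendix

\section{Auxiliary Results}

Assumption~H is in force in both appendices. From now on $C$ depends only on
$\kappa,\Sigma,\Gamma$ and the number $R$ in the statement at hand.

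\begin{lemma}[Markov Kernels]
\label{lem:kernel}
If a Markov kernel $\op A$ satisfies $\op A\delta_x[g]\le c\,g(x)$ for all $x$,
then
\[
  \op A\mu[g]\le c\,\mu[g],\qquad d_g(\op A\mu,\op A\nu)\le c\,d_g(\mu,\nu).
\]
This applies to $\op P$ and $\op Q$ with $c=C$, and to pushforward under
$x\mapsto Ax+b$ with $c=1+2\|A\|^2+2|b|^2$.
\end{lemma}

\begin{proof}
If $|f|\le g$, then $\op A\mu[f]$ is the $\mu$-integral of the function
$x\mapsto\op A\delta_x[f]$, whose modulus is at most $cg$. For the examples, use
$\op P\delta_u[g]=1+|\Psi(u)|^2+\tr\Sigma$,
$\op Q\delta_u[g]=g(u)+|h(u)|^2+\tr\Gamma$ and
$|Ax+b|^2\le2\|A\|^2|x|^2+2|b|^2$.
\end{proof}

\begin{lemma}[Translation of a Gaussian]
\label{lem:shift}
Let $S$ be a positive definite matrix of size $d_u$ or $d_y$ with
$\|S\|,\|S^{-1}\|\le R$. For all vectors $a,b$ and all $c\ge1$,
\begin{equation}
\label{eq:shift}
  \int(c+|x|^2)\bigl|\normal(a,S)(x)-\normal(b,S)(x)\bigr|\,\mathrm dx
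  \le C(c+|a|^2+|b|^2)\min\{|a-b|,1\}.
\end{equation}
Consequently, if $|\Psi_0(u)|,|h_0(u)|\le R(1+|u|)$ for all $u$, then for every
$\mu$
\begin{equation}
\label{eq:model}
  d_g(\op P\mu,\op P_0\mu)\le CD_\mu(\Psi,\Psi_0),\qquad
  d_g(\op Q\mu,\op Q_0\mu)\le CD_\mu(h,h_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=c+|a|^2+|b|^2$, $\zeta\sim\normal(0,S)$ and $m_t=a+t(b-a)$. For
$t\in[0,1]$ we have $c+|m_t+\zeta|^2\le2Wg(\zeta)$. Bounding the difference of
the densities by their sum shows that the integral is at most $4W\,\E g(\zeta)$.
Integrating the identity
\[
  \partial_t\normal(m_t,S)(x)=(b-a)\cdot S^{-1}(x-m_t)\,\normal(m_t,S)(x)
\]
over $t\in[0,1]$ shows that it is also at most
$2W|a-b|\,\E\bigl[g(\zeta)|S^{-1}\zeta|\bigr]$. This proves~\eqref{eq:shift}.

For~\eqref{eq:model}, take $(a,b,S,c)=(\Psi(u),\Psi_0(u),\Sigma,1)$ or
$(h(u),h_0(u),\Gamma,g(u))$. In both cases $W\le Cg(u)$, and it remains to
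integrate against $\mu(\mathrm du)$.
\end{proof}

\begin{lemma}[Kalman Gain]
\label{lem:gain}
If $\cov^{yy}(\pi)\succcurlyeq\Gamma$ and $\cov^{yy}(\pi_0)\succcurlyeq\Gamma$,
then
\[
  \|\gain(\pi)\|\le\|\Gamma^{-1}\|\,\pi[g],\qquad
  \|\gain(\pi)-\gain(\pi_0)\|
  \le\|\Gamma^{-1}\|\bigl(1+\|\gain(\pi_0)\|\bigr)\|\cov(\pi)-\cov(\pi_0)\|.
\]
\end{lemma}

\begin{proof}
We have $\|\cov^{yy}(\pi)^{-1}\|\le\|\Gamma^{-1}\|$ and
$\|\cov^{uy}(\pi)\|\le\|\cov(\pi)\|\le\pi[g]$. For the second bound, use
\[
  \bigl(\gain(\pi)-\gain(\pi_0)\bigr)\cov^{yy}(\pi)
  =\cov^{uy}(\pi)-\cov^{uy}(\pi_0)
  -\gain(\pi_0)\bigl(\cov^{yy}(\pi)-\cov^{yy}(\pi_0)\bigr).\qedhere
\]
\end{proof}

\section{Technical Results for Theorem~\ref{thm:stability}}

We bound second moments, describe the analysis step for a reference, and then
prove the two lemmas on which the stability theorem rests. We abbreviate
$\yd=\yd_{j+1}$.

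\subsection{Moment Bounds}

\begin{lemma}
\label{lem:moments}
If $\rho[g]\le R$, then $\rho[\ell_j]\ge1/C$, $\op B_j\op Q\rho[g]\le C$ and
$\op T_j\op Q\rho[g]\le C$. Hence, for $j\le J$, the second moments of $\mu_j$,
$\mu^{\EK}_j$, $\op P\mu_j$ and $\op P\mu^{\EK}_j$ are bounded in terms of
$\kappa,\Sigma,\Gamma,J$ and an upper bound for $\mu_0[g]$.
\end{lemma}

\begin{proof}
Since $-\log\ell_j\le Cg$, Jensen's inequality gives $\rho[\ell_j]\ge e^{-CR}$.
As $\ell_j\le1$, it follows that $\op B_j\op Q\rho[g]\le Re^{CR}$. By
Lemmas~\ref{lem:kernel} and~\ref{lem:gain} we have $\op Q\rho[g]\le C$ and
$\|\gain(\op Q\rho)\|\le C$, so $\op T_j\op Q\rho[g]\le C$ by
Lemma~\ref{lem:kernel}. The last assertion follows by induction on $j$, using
$\op P\mu[g]\le C\mu[g]$.
\end{proof}

\subsection{The Analysis Step for Gaussians}

\begin{lemma}
\label{lem:gaussian}
Let $(\rho_0,h_0)$ be an $R$-reference, $\pi_0=\op Q_0\rho_0$ and
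$(U,Y)\sim\pi_0$. Then $Z=U+\gain(\pi_0)(\yd-Y)$ is independent of $Y$, and its
law is
\[
  \op T_j\pi_0=\op B_j\pi_0=\normal(m,S),\qquad
  \text{where }\ |m|,\ \|S\|,\ \|S^{-1}\|\le C.
\]
\end{lemma}

\begin{proof}
The pair $(Z,Y)$ is the image of the nondegenerate Gaussian vector $(U,Y)$ under
an affine map with unit Jacobian, and $\Cov(Z,Y)=0$ by definition of the gain.
So $Z$ and $Y$ are independent Gaussians, and their densities satisfy
\[
  \pi_0(u,y)=p_Z\bigl(u+\gain(\pi_0)(\yd-y)\bigr)\,p_Y(y)
  \qquad\text{for all }(u,y).
\]
Setting $y=\yd$ gives $\op B_j\pi_0=p_Z=\op T_j\pi_0$. Lemma~\ref{lem:moments},
applied with $h_0$ in place of $h$, bounds $m$ and $S$. The quadratic terms of
$\log\pi_0(\cdot,\yd)$ give $S^{-1}=\cov(\rho_0)^{-1}+H^{\mathsf T}\Gamma^{-1}H$,
whose norm is at most $C$.
\end{proof}

\subsection{Stability Results}

\begin{lemma}[Nearly Gaussian Implies Nearly Affine]
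\label{lem:sign}
Suppose that $\rho[g]\le R$ and $\cov(\rho)\succcurlyeq\Sigma$, and let
$\pi=\op Q\rho$. Then there is a $C$-reference $(\rho_0,h_0)$ for which
$\Delta(\rho)\le C\,d_g(\pi,\op G\pi)$.
\end{lemma}

\begin{proof}
Let $\rho_0=\op G\rho$, and let $h_0$ be the linear regression of $y$ on $u$:
\[
  h_0(u)=\mathcal M^y(\pi)
  +\cov^{yu}(\pi)\cov(\rho)^{-1}\bigl(u-\mathcal M(\rho)\bigr).
\]
This is a $C$-reference, because $\pi[g]\le C$ and
$\cov(\rho)\succcurlyeq\Sigma$. Since $\rho$ and $\rho_0$ are the $u$-marginals
of $\pi$ and $\op G\pi$, we have $d_g(\rho,\rho_0)\le d_g(\pi,\op G\pi)$. Put
$r=h-h_0$ and, with $\sgn0=0$, consider the test function
\[
  f(u,y)=g(u)\sgn\bigl(r(u)\cdot(y-h_0(u))\bigr),\qquad |f(u,y)|\le g(u,y).
\]
Under $\op G\pi$ the residual $y-h_0(u)$ is centered and uncorrelated with $u$,
so it is a centered Gaussian independent of $u$. By symmetry, $\op G\pi[f]=0$.

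Under $\pi$ the residual equals $r(u)+\eta$, with $\eta\sim\normal(0,\Gamma)$
independent of $u$. For a fixed vector $r\ne0$, the variable $r\cdot\eta/|r|$ is
a centered Gaussian with variance at most $\|\Gamma\|$. Therefore
\[
  \E\sgn\bigl(r\cdot(r+\eta)\bigr)
  =\mathbb P\bigl(|r\cdot\eta|<|r|^2\bigr)\ge F(|r|)\ge F(1)\min\{|r|,1\},
\]
where $F(t)$ is the mass of $[-t,t]$ under $\normal(0,\|\Gamma\|)$. The last
step holds because $F$ is increasing and concave with $F(0)=0$. The resulting
bound is trivially true for $r=0$. Multiplying by $g(u)$ and integrating
against~$\rho$,
\[
  F(1)\,D_\rho(h,h_0)\le\pi[f]=\pi[f]-\op G\pi[f]\le d_g(\pi,\op G\pi).
\]
Finally $D_{\rho_0}(h,h_0)\le D_\rho(h,h_0)+d_g(\rho,\rho_0)$, so
$\Delta(\rho)\le\bigl(2+1/F(1)\bigr)d_g(\pi,\op G\pi)$.
\end{proof}

\begin{lemma}[Comparison with a Reference]
\label{lem:compare}
Let $(\rho_0,h_0)$ be an $R$-reference and $\nu=\op B_j\op Q_0\rho_0$. If
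$\rho[g]\le R$, then
\[
  d_g(\op B_j\op Q\rho,\nu)\le C\Delta(\rho),\qquad
  d_g(\op T_j\op Q\rho,\nu)\le C\Delta(\rho).
\]
\end{lemma}

\begin{proof}
We use $\pi_0,U,Y,Z,m,S$ from Lemma~\ref{lem:gaussian}, so that
$\nu=\normal(m,S)$ and $\nu[g]\le C$.

\smallskip\noindent\textbf{Step 1: conditioning.}
The function $x\mapsto\exp(-\frac12|\Gamma^{-1/2}x|^2)$ is Lipschitz with values
in $(0,1]$, so $|\ell_j-\ell^0_j|\le C\min\{|h-h_0|,1\}$. Given $|f|\le g$, put
$\bar f=f-\nu[f]$. Then $|\bar f|\le Cg$ and $\rho_0[\ell^0_j\bar f]=0$, whence
\[
  \op B_j\op Q\rho[f]-\nu[f]
  =\frac{\bigl(\rho[\ell_j\bar f]-\rho_0[\ell_j\bar f]\bigr)
   +\rho_0\bigl[(\ell_j-\ell^0_j)\bar f\bigr]}{\rho[\ell_j]}.
\]
The two terms in the numerator have modulus at most $Cd_g(\rho,\rho_0)$ and
$CD_{\rho_0}(h,h_0)$. The denominator is at least $1/C$ by
Lemma~\ref{lem:moments}. This proves the first bound.

\smallskip\noindent\textbf{Step 2: transport.}
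Let $\pi=\op Q\rho$. By Lemma~\ref{lem:kernel} and~\eqref{eq:model}, we have
$\pi[g],\pi_0[g]\le C$ and
\[
  d_g(\pi,\pi_0)\le d_g(\op Q\rho,\op Q\rho_0)+d_g(\op Q\rho_0,\op Q_0\rho_0)
  \le C\Delta(\rho).
\]
Monomials of degree one and two are bounded in modulus by $g$, and the means of
$\pi$ and $\pi_0$ are bounded by $C$. Hence
$\|\cov(\pi)-\cov(\pi_0)\|\le C\Delta(\rho)$. By Lemma~\ref{lem:gain}, the gains
$K=\gain(\pi)$ and $K_0=\gain(\pi_0)$ satisfy
\[
  \|K\|,\ \|K_0\|\le C,\qquad\|K-K_0\|\le C\Delta(\rho).
\]
Let $\mathscr T(u,y)=u+K(\yd-y)$, so that $\op T_j\pi=\mathscr T_\sharp\pi$.
Lemma~\ref{lem:kernel} gives
$d_g(\op T_j\pi,\mathscr T_\sharp\pi_0)\le C\Delta(\rho)$.

It remains to compare $\mathscr T_\sharp\pi_0$ with $\nu$. We have
$\mathscr T(U,Y)=Z+V$, where $V=(K-K_0)(\yd-Y)$ is independent of $Z\sim\nu$.
Conditioning on $V$ and using~\eqref{eq:shift} with $c=1$, we obtain
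\[
  d_g(\mathscr T_\sharp\pi_0,\nu)
  \le\E\,d_g\bigl(\normal(m+V,S),\normal(m,S)\bigr)
  \le C\,\E\bigl[(1+|V|^2)|V|\bigr]\le C\|K-K_0\|.
\]
The last step uses $\|K-K_0\|\le C$ and $\E|\yd-Y|^3\le C$, the latter because
$Y$ is Gaussian with $\E|Y|^2\le C$. The second bound now follows from the
triangle inequality.
\end{proof}

\end{document}
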